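# The sharp exponent for the number of facets of almost-invariant polytopes of stable switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how complex a polytope has to be in order to be almost-invariant, in the sense of Wang and Jungers, for a switched linear system. Fix a violation level and a bound $\rho\in(0,1)$ on the joint spectral radius. We show that every such system with $M$ modes in $\mathbb R^n$ has an almost-invariant polytope with at most $n+1+M^{\rho^2/(1-\rho^2)+o(1)}$ facets, where $o(1)\to0$ as $M\to\infty$, uniformly in $n$. The guarantee even covers all switching sequences over an infinite horizon. The exponent is optimal: for suitable scaled orthogonal modes, every polytope with a smaller exponent violates the invariance condition on nearly the whole sphere. We deduce that, for fixed $\rho$, violation probability and confidence, a nonconvex sampled problem needs a number of observations that is linear in $n$ and independent of $M$. The convex hull iteration of Wang and Jungers, started from the cube, can need $\exp(\Omega(n/\log n))$ observations.

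## I. Introduction

A switched linear system evolves by applying, at each step, one matrix from a finite list of modes. When it is stable under arbitrary switching, it has an invariant polytope, even if it has no invariant ellipsoid. The price of this generality is the size of the polytope. Ahmadi and Jungers [2] showed that the number of facets cannot be bounded in terms of the dimension and the number of modes alone. Under a fixed stability margin, approximating a contracting norm gives a bound that is exponential in the dimension, see [3], [4]. Polyhedral Lyapunov functions of prescribed size are sought numerically in [5].

For black-box systems, random observations typically certify the invariance condition outside a small subset of the unit sphere. Guarantees of this type are available for quadratic and sum-of-squares templates [6]–[8], although a stable system need not have a Lyapunov function in a given template. Wang and Jungers [1] formulated the corresponding notion of an *almost-invariant* polytope and computed such polytopes by a convex hull iteration. Their almost-invariance guarantee is a posteriori: it depends on the number of observations that support the computed set. They also remark that this set becomes more complex as the dimension grows. This leaves open how much of that complexity is forced by almost-invariance itself.

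We answer this question for the number of facets. Let $\rho<1$ bound the joint spectral radius, and fix the violation level. Our contributions are the following. First, any polytope containing the origin in its interior becomes almost-invariant after being cut by $M^{\rho^2/(1-\rho^2)+o(1)}$ suitable slabs. This number depends neither on the dimension nor on the transient growth of the system. Second, we construct systems for which the exponent cannot be lowered, however the polytope is computed. Third, we derive an a priori bound on the violation probability of a sampled problem with a facet budget, with a sample size linear in the dimension. To our knowledge, neither a dimension-free upper bound nor a matching lower bound was known for almost-invariant polytopes.

The closest results in convex geometry are the sparsification theorems of De, Nadimpalli, O'Donnell and Servedio [9] and of Nadimpalli [10]. They approximate any norm, at most Gaussian points, by a norm that depends on boundedly many directions. This does not give almost-invariance, because the successor of a typical point can lie where the approximation fails. We use instead a seminorm that is dominated everywhere by a contracting norm and need not approximate it.

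Several of our tools are classical. We compare two thresholds through Ehrhard's inequality [11]; see [12] for a recent use of this kind. The lower bound adapts Nazarov's partition argument for Gaussian surface area [13], [14], with distant facets treated separately as in [14], [15]. It also uses the random expander argument of [16], [17].

The paper is structured as follows. Section II states the problem and the main result. Sections III and IV prove the upper and lower bounds. Section V gives the data-driven guarantee, and Section VI compares it with the method of [1] on an example. Three lemmas are proved in the appendix.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mu$ is the uniform probability measure on the unit sphere $\mathbb S_{n-1}$. A C-polytope is a bounded convex polytope $S$ with the origin in its interior. Its set of facets is $\mathcal F(S)$, and $\|x\|_S:=\min\{\lambda\ge0:x\in\lambda S\}$. Logarithms are natural. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$, and $Q(s)$ is the probability that a standard normal variable exceeds $s$. We use the standard bounds

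$$\frac{e^{-s^2/2}}{2(s+1)}\le 2Q(s)\le e^{-s^2/2},\qquad s\ge0.\tag{1}$$

A condition on $x$ that is invariant under positive scaling has the same probability under $\mu$ and under $\gamma$.

## II. Preliminaries and problem statement

We consider the system

$$x(t+1)=A_{\sigma(t)}x(t),\qquad \sigma(t)\in\mathcal M:=\{1,\dots,M\},\tag{2}$$

where $\mathcal A=(A_1,\dots,A_M)$ is a list of real $n\times n$ matrices, with repetitions allowed. Let $\mathcal A^k$ be the set of products of $k$ modes. The joint spectral radius is $\rho(\mathcal A):=\lim_{k\to\infty}\max_{\mathbf A\in\mathcal A^k}\|\mathbf A\|^{1/k}$. For each $\rho'>\rho(\mathcal A)$, there is a norm in which all modes have operator norm at most $\rho'$ [18, Proposition 1.4].

**Definition 1** ([1])**.** A C-polytope $S$ is *$\epsilon$ almost-invariant* for System (2) if the condition

$$\|A_\sigma x\|_S\le\|x\|_S\quad\forall\sigma\in\mathcal M\tag{3}$$

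holds on a subset of $\mathbb S_{n-1}$ of measure at least $1-\epsilon$.

This property concerns one step and cannot be iterated, since successors are not uniformly distributed. Our upper bound holds for a stronger notion.

**Definition 2.** A C-polytope $S$ is *strongly $\epsilon$ almost-invariant* if the set of $x\in\mathbb S_{n-1}$ satisfying $\|\mathbf Ax\|_S\le\|x\|_S$ for all $k\ge1$ and all $\mathbf A\in\mathcal A^k$ has measure at least $1-\epsilon$.

Thus, for a fraction $1-\epsilon$ of the directions, no switching signal ever drives the corresponding boundary point out of $S$.

Every C-polytope has at least $n+1$ facets, so we count the facets beyond this number:

$$\Phi(M,\rho,\epsilon):=\sup_{n,\mathcal A}\ \min\{|\mathcal F(S)|-(n+1): S\text{ is }\epsilon\text{ almost-invariant}\}.$$

The supremum is over all dimensions and all systems with $M$ modes and $\rho(\mathcal A)\le\rho$. Our main result is the following.

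**Theorem 1.** For all fixed $\rho,\epsilon\in(0,1)$, the quantity $\Phi(M,\rho,\epsilon)$ is finite and

$$\lim_{M\to\infty}\frac{\log\Phi(M,\rho,\epsilon)}{\log M}=\alpha(\rho):=\frac{\rho^2}{1-\rho^2}.$$

The same holds for strong almost-invariance.

The proof is completed in Section IV. As a guide to the exponent, the maximum of $m$ independent standard normal variables is about $\sqrt{2\log m}$, and the equation $\rho\sqrt{2\log(mM)}=\sqrt{2\log m}$ has the solution $m=M^{\alpha(\rho)}$.

## III. Construction of almost-invariant polytopes

For a C-polytope $X$ and a finite nonempty set $W\subset\mathbb R^n$, let

$$h_W(x):=\max_{w\in W}|w^Tx|,\qquad S(X,W):=\{x\in X:h_W(x)\le1\}.$$

Then $S(X,W)$ is a C-polytope with at most $|\mathcal F(X)|+2|W|$ facets, and $\|x\|_{S(X,W)}=\max\{\|x\|_X,h_W(x)\}$.

### A. A greedy algorithm

We begin with a selection problem that involves no dynamics. Let $T\subset\mathbb R^n$ be compact with $\max_{u\in T}\|u\|=1$. We look for a small $W\subseteq T$ such that, for each individual $u\in T$, the value $|u^Tx|$ rarely exceeds $h_W(x)$ by a given factor.

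Fix $L\ge1$, $q>1$ and $\zeta\in(0,1/e]$, and define

$$a:=\sqrt{2\log(1/\zeta)},\qquad J:=\left\lceil\frac{\log(L/\zeta)}{\log q}\right\rceil,\qquad t_j:=\zeta q^j,$$

$$\bar m:=6JL\log(1/\zeta)\,e^{L^2/2},\qquad c(\lambda):=\max\{\lambda(L-a),\ \sqrt{2\lambda-1}\,L\}\quad(\lambda\ge1).$$

Note that $t_J\ge L$ and $c(\lambda)\le\lambda L$. The next lemma says that if a slab removes little from a symmetric convex set, then a wider slab removes much less.

**Lemma 1.** Let $K=-K$ be closed and convex with $\gamma(K)\ge\zeta$. Suppose $u\in\mathbb R^n$ and $t>0$ satisfy

$$\gamma(\{x\in K:|u^Tx|>t\})\le2Q(L)\,\gamma(K).\tag{4}$$

Then $\gamma(\{x\in K:|u^Tx|>\lambda t\})\le e^{-c(\lambda)^2/2}$ for all $\lambda\ge1$.

The proof is in the appendix. The following algorithm enforces (4) at each level $t_j$.

> **Algorithm 1: Greedy selection of facet normals**
>
> *Input:* $T,L,q,\zeta$. *Output:* $W\subseteq T$.
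>
> *Initialization:* Choose $w_0\in T$ with $\|w_0\|=1$. Set $W\leftarrow\{w_0\}$ and $K_0\leftarrow\{x:|w_0^Tx|\le t_0\}$.
>
> For $j=1,\dots,J$:
>
> 1. Set $K_j\leftarrow\mathbb R^n$.
> 2. While $\gamma(K_j)\ge\zeta$ and some $u\in T$ violates (4) with $(K,t)=(K_j,t_j)$, add such a $u$ to $W$ and set $K_j\leftarrow\{x\in K_j:|u^Tx|\le t_j\}$.

**Proposition 1.** Algorithm 1 has the following properties.

(i) It terminates with $|W|\le\bar m$.

(ii) There is a set $Z\supseteq\{x:h_W(x)\le\zeta\}$ with $\gamma(Z)\le\zeta$ such that, for all $u\in T$ and $\lambda\ge1$,

$$\gamma(\{x\notin Z:|u^Tx|>q\lambda h_W(x)\})\le(J+1)e^{-c(\lambda)^2/2}.$$

*Proof:* (i) Each pass through Step 2 multiplies $\gamma(K_j)$ by at most $1-2Q(L)\le e^{-2Q(L)}$. Hence there are at most $1+\log(1/\zeta)/(2Q(L))$ passes for each $j$. By (1),

$$|W|\le1+J+2J(L+1)\log(1/\zeta)e^{L^2/2}\le\bar m.$$

(ii) At termination, $\{h_W\le t_j\}\subseteq K_j$ for all $j$, and $\gamma(K_0)\le\zeta\sqrt{2/\pi}<\zeta$. Let $j_*$ be the largest index with $\gamma(K_{j_*})<\zeta$, and set $Z:=\{h_W\le t_{j_*}\}$. For $j>j_*$, we have $\gamma(K_j)\ge\zeta$, so the loop stopped because (4) holds for every $u\in T$.

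Suppose $x\notin Z$ and $|u^Tx|>q\lambda h_W(x)$. If $t_{j-1}<h_W(x)\le t_j$ for some $j_*<j\le J$, then $x\in K_j$ and $|u^Tx|>\lambda t_j$. By Lemma 1, each of these at most $J$ cases has measure at most $e^{-c(\lambda)^2/2}$. Otherwise $h_W(x)>t_J\ge L$, so $|u^Tx|>\lambda L$. Since $\|u\|\le1$, this case has measure at most $e^{-\lambda^2L^2/2}\le e^{-c(\lambda)^2/2}$. $\square$

### B. Invariance analysis

We now apply Algorithm 1 to the dual ball of a contracting norm.

**Proposition 2.** Suppose $0<\rho<r<1$ and $\rho(\mathcal A)\le\rho$, and take $q=\sqrt{r/\rho}$. For every C-polytope $X$, there are a set $W$ with $|W|\le\bar m$ and a set $Z'$ with $\gamma(Z')\le2\zeta$ such that $S=S(X,W)$ satisfies

$$\gamma(\{x\notin Z':\|\mathbf Ax\|_S>\|x\|_S\})\le\bar m(J+1)e^{-c(r^{-k})^2/2}\tag{5}$$

for all $k\ge1$ and $\mathbf A\in\mathcal A^k$.

*Proof:* Since $\rho(\mathcal A)<q\rho=r/q$, there is a norm $\|\cdot\|_\Omega$, with unit ball $\Omega$, in which every mode has operator norm at most $r/q$. Let

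$$T:=\{u:|u^Tx|\le\|x\|_\Omega\ \ \forall x\},$$

and scale the norm so that $\max_{u\in T}\|u\|=1$. Then $(q/r)^k\mathbf A^TT\subseteq T$ for $\mathbf A\in\mathcal A^k$. Let $W_0$ and $Z$ be given by Proposition 1.

There is a constant $\kappa$ with $\|\mathbf Ax\|_X\le\kappa\|x\|$ for all products $\mathbf A$ and all $x$. As $h_{W_0}>0$ almost everywhere, we can choose $\tau>0$ so large that $\{x:\tau h_{W_0}(x)<\kappa\|x\|\}$ has measure at most $\zeta$. Let $Z'$ be the union of this set and $Z$, and let $W:=\tau W_0$.

For $x\notin Z'$, we have $\|\mathbf Ax\|_X\le h_W(x)\le\|x\|_S$. Thus $\|\mathbf Ax\|_S>\|x\|_S$ forces $|w^T\mathbf Ax|>h_{W_0}(x)$ for some $w\in W_0$. The vector $u=(q/r)^k\mathbf A^Tw\in T$ then satisfies

$$|u^Tx|>(q/r)^kh_{W_0}(x)\ge q\,r^{-k}h_{W_0}(x).$$

Proposition 1 with $\lambda=r^{-k}$ and a union bound over $w$ give (5). $\square$

The upper bound follows by summing over all switching sequences.

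**Theorem 2.** Given $\rho,\epsilon\in(0,1)$ and $\theta>\alpha(\rho)$, there is a constant $C=C(\rho,\epsilon,\theta)$ with the following property. For every system (2) with $\rho(\mathcal A)\le\rho$ and every C-polytope $X$, there is a set $W$ with $|W|\le CM^\theta$ such that $S(X,W)$ is strongly $\epsilon$ almost-invariant.

*Proof:* Choose $r\in(\rho,1)$ and $\theta_0$ with $\alpha(r)<\theta_0<\theta$, and put $\nu:=\theta_0/\alpha(r)-1>0$. Apply Proposition 2 with

$$\zeta=\epsilon/3,\qquad L=a+\sqrt{2\theta_0\log M}.$$

As $M\to\infty$, we have $J=M^{o(1)}$ and $\bar m=M^{\theta_0+o(1)}$. These quantities do not depend on $n$, $X$ or the matrices. Since $r^{-2k}=(1+1/\alpha(r))^k\ge1+k/\alpha(r)$,

$$e^{-c(r^{-k})^2/2}\le M^{-\theta_0r^{-2k}}\le M^{-\theta_0}M^{-k(1+\nu)}.$$

There are at most $M^k$ products of length $k$. By (5), the set of $x$ with $\|\mathbf Ax\|_S>\|x\|_S$ for some product $\mathbf A$ has measure at most

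$$2\zeta+\bar m(J+1)M^{-\theta_0}\sum_{k\ge1}M^{-k\nu}=\frac{2\epsilon}3+M^{-\nu+o(1)}.\tag{6}$$

For $M\ge M_0(\rho,\epsilon,\theta)$, this is at most $\epsilon$, and $\bar m\le M^\theta$. A system with fewer modes is handled by repeating modes until there are $M_0$ of them. Hence $C=M_0^\theta$ suffices. $\square$

**Remark 1.** The polytope need not be degenerate. Suppose $X\supseteq\Omega$ has $f$ facets $v^Tx\le1$, so that each $v$ lies in $T$. For large $M$, one may take $\tau=\zeta^{-1}\sqrt{2\log(fM^{\theta_0})}$. Indeed, $h_W>\tau\zeta$ outside $Z$, and $\|\mathbf A^Tv\|\le r^k$ gives $\gamma(\{v^T\mathbf Ax>\tau\zeta\})\le f^{-1}M^{-\theta_0r^{-2k}}$. These terms sum to $o(1)$ as in (6). Then $\tau^{-1}\Omega\subseteq S\subseteq X$, where $\Omega$ is exactly invariant.

## IV. A matching lower bound

The lower bound must hold for polytopes that are chosen with full knowledge of the modes and may have far more than $M$ facets. We first show that the Gaussian measure outside a polytope with few facets cannot decay too quickly under dilation. We then choose the modes so that almost every point is sent by some mode into any sufficiently large union of few half-spaces.

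### A. Dilation and expansion

**Lemma 2.** Let $u_1,\dots,u_m\in\mathbb S_{n-1}$ and $b_1,\dots,b_m\in\mathbb R$. For $D\ge0$, let $B_D:=\bigcup_i\{x:u_i^Tx>b_i+D\}$. Then, for every $R>0$,

$$\gamma(B_D)\ge e^{-RD-D^2/2}\big(\gamma(B_0)-mQ(R)\big).$$

**Lemma 3.** For each $M\ge3$, there are orthogonal matrices $U_1,\dots,U_M$ of size $n=\lceil\log^2M\rceil$ with the following property. Fix $\theta,\nu>0$ and $q>1$. Suppose that at most $M^\theta$ pairs $(u_i,b_i)\in\mathbb S_{n-1}\times[0,\infty)$ satisfy

$$\gamma\Big(\bigcup_i\{x:u_i^Tx>q^2(b_i+1)\}\Big)\ge M^{-1+\nu}.\tag{7}$$

Then, as $M\to\infty$ and uniformly over these pairs,

$$\gamma(\{x:u_i^TU_\sigma x\le b_i\ \ \forall i,\ \forall\sigma\in\mathcal M\})\to0.$$

Both proofs are in the appendix.

### B. The worst-case systems

**Theorem 3.** Fix $\rho,\epsilon\in(0,1)$ and $0<\theta<\alpha(\rho)$. Let $A_\sigma=\rho U_\sigma$, with $U_\sigma$ from Lemma 3, so that $\rho(\mathcal A)=\rho$ and $n=\lceil\log^2M\rceil$. For all sufficiently large $M$, every C-polytope with at most $M^\theta$ facets satisfies (3) only on a subset of $\mathbb S_{n-1}$ of measure at most $\epsilon$.

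*Proof:* Since $\theta(\rho^{-2}-1)<1$, we can fix $q>1$ and $\nu>0$ with

$$\theta(q^4\rho^{-2}-1)<1-\nu.\tag{8}$$

Let $S$ have at most $M^\theta$ facets. Condition (3) is unaffected by scaling $S$, so we may assume $\gamma(S)=1-\epsilon/2$. Write $S=\{x:u_i^Tx\le b_i\ \forall i\}$, with one unit vector $u_i$ and one $b_i>0$ for each facet. Set

$$R:=\sqrt{2\log(4M^\theta/\epsilon)},\qquad I:=\{i:b_i\le R\}.$$

By (1), $M^\theta Q(R)\le\epsilon/8$. The facets outside $I$ therefore cut off measure at most $\epsilon/8$, and $\bigcup_{i\in I}\{u_i^Tx>b_i\}$ has measure at least $3\epsilon/8$.

Let $D:=(q^2/\rho-1)R+q^2$. For $i\in I$, we have $b_i+D\ge q^2(b_i/\rho+1)$. Lemma 2 gives

$$\gamma\Big(\bigcup_{i\in I}\{x:u_i^Tx>q^2(b_i/\rho+1)\}\Big)\ge\frac\epsilon4\,e^{-RD-D^2/2}.$$

Moreover,

$$RD+\frac{D^2}2=\frac{(R+D)^2-R^2}{2}=\big(\theta(q^4\rho^{-2}-1)+o(1)\big)\log M.$$

By (8), the pairs $(u_i,b_i/\rho)$, $i\in I$, satisfy (7) for large $M$. Lemma 3 now shows that

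$$\gamma(\{x:A_\sigma x\in S\ \ \forall\sigma\in\mathcal M\})=o(1),$$

uniformly in $S$. A point satisfying (3) belongs either to this set or to the complement of $S$. Hence (3) holds on a set of measure at most $\epsilon/2+o(1)$. $\square$

*Proof of Theorem 1:* Take for $X$ a simplex in Theorem 2. This gives $\Phi\le2CM^\theta$ for every $\theta>\alpha(\rho)$. Theorem 3, with $(1-\epsilon)/2$ in place of $\epsilon$, gives $\Phi\ge M^\theta-\lceil\log^2M\rceil-1$ for every $\theta\in(0,\alpha(\rho))$ and large $M$. The upper bound holds for the stronger notion and the lower bound for the weaker one, so the limit is the same for both. $\square$

**Remark 2.** The exponent is a threshold. Above it, the violation level can be made arbitrarily small over an infinite horizon. Below it, for the systems of Theorem 3 with $M$ large, the level is arbitrarily close to one after a single step. This happens even though the Euclidean ball is invariant for these systems.

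## V. Probabilistic set invariance guarantees

We return to the black-box setting of [1]. The pairs $(x_i,\sigma_i)$, $i=1,\dots,N$, are drawn independently from the uniform distribution $\mathbb P$ on $\mathbb S_{n-1}\times\mathcal M$, and only $(x_i,A_{\sigma_i}x_i)$ is observed. The quantity bounded a posteriori in [1, Theorem 3] is the violation probability $\mathbb P(V(S))$, where

$$V(S):=\{(x,\sigma):\|A_\sigma x\|_S>\|x\|_S\}.$$

By a union bound, $S$ is $M\,\mathbb P(V(S))$ almost-invariant.

### A. A bound independent of the number of modes

Define

$$\bar\alpha(\rho):=\frac{\rho}{2(1-\rho)}=\alpha(\rho)+\frac{\rho}{2(1+\rho)}.$$

**Proposition 3.** Given $\rho\in(0,1)$ and $\theta>\bar\alpha(\rho)$, there is a constant $C=C(\rho,\theta)$ with the following property. For every $\epsilon\in(0,1)$, every system with $\rho(\mathcal A)\le\rho$ and every C-polytope $X$, some $W$ with $|W|\le C\epsilon^{-\theta}$ satisfies $\mathbb P(V(S(X,W)))\le\epsilon$.

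*Proof:* Choose $r\in(\rho,1)$ and $\theta_0$ with $\bar\alpha(r)<\theta_0<\theta$. For small $\epsilon$, apply Proposition 2 with $\zeta=\epsilon/3$ and $L=\sqrt{2\theta_0\log(1/\epsilon)}$. As $\epsilon\to0$, we have $J=\epsilon^{-o(1)}$ and $\bar m=\epsilon^{-\theta_0-o(1)}$. Since $c(1/r)^2\ge(2/r-1)L^2$, inequality (5) with $k=1$ bounds the violation probability of each mode by

$$2\zeta+\bar m(J+1)\epsilon^{\theta_0(2/r-1)}=\frac{2\epsilon}3+\epsilon^{\theta_0/\bar\alpha(r)-o(1)}.$$

For $\epsilon\le\epsilon_0(\rho,\theta)$, this is at most $\epsilon$, and $\bar m\le\epsilon^{-\theta}$. For larger $\epsilon$, use the set obtained for $\epsilon_0$. $\square$

**Remark 3.** Proposition 3 fails for $\theta<\alpha(\rho)$. Indeed, $\mathbb P(V(S))\le1/(2M)$ makes $S$ a $1/2$ almost-invariant set, and Theorem 3 applies. The optimal exponent for this variant therefore lies in $[\alpha(\rho),\bar\alpha(\rho)]$, an interval of length less than $1/4$. We have not determined it exactly.

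### B. An a priori guarantee

Given $X$ and a budget $m$, consider the sampled problem

$$\min_{W=\{w_1,\dots,w_m\}}\ \big|\{i:\|A_{\sigma_i}x_i\|_{S(X,W)}>\|x_i\|_{S(X,W)}\}\big|.\tag{9}$$

**Theorem 4.** Given $\rho\in(0,1)$ and $\theta>\bar\alpha(\rho)$, there are constants $C_1,C_2$, depending only on $\rho$ and $\theta$, with the following property. Suppose $\rho(\mathcal A)\le\rho$, $X$ is a fixed C-polytope and $\epsilon,\beta\in(0,1)$. Let $m=\lceil C_1\epsilon^{-\theta}\rceil$ and

$$N\ge\frac{C_2}{\epsilon}\Big(n\,\epsilon^{-\theta}\log^2\frac2\epsilon+\log\frac1\beta\Big).$$

Then, with probability at least $1-\beta$, every minimizer $\hat W$ of (9) satisfies $\mathbb P(V(S(X,\hat W)))\le\epsilon$.

*Proof:* Write $V_W:=V(S(X,W))$. By Proposition 3, $C_1$ can be chosen so that some $W^*$ with at most $m$ elements has $\mathbb P(V_{W^*})\le\epsilon/8$.

For fixed $x$, the value $\|x\|_{S(X,W)}$ is a maximum of $2m+1$ affine functions of $(w_1,\dots,w_m)\in\mathbb R^{nm}$. Membership of a given $(x,\sigma)$ in $V_W$ is thus determined by the signs of $(2m+1)^2$ affine functions. Recall that $s\ge p$ affine functions on $\mathbb R^p$ have at most $(2es/p)^p$ sign patterns. If the sets $V_W$ shatter $k\ge nm$ points, it follows that

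$$2^k\le\big(2ek(2m+1)^2/(nm)\big)^{nm}.$$

Their Vapnik–Chervonenkis dimension is therefore $d=O(nm\log(2m))$.

Let $\hat{\mathbb P}$ be the empirical distribution. The relative deviation bound of [19] gives an absolute constant $C_0$ such that, if $\nu\le1/3$ and $N\ge C_0\nu^{-1}(d\log(1/\nu)+\log(1/\beta))$, then with probability at least $1-\beta$,

$$\mathbb P(V_W)\le2\hat{\mathbb P}(V_W)+\nu/2\quad\text{and}\quad\hat{\mathbb P}(V_W)\le2\mathbb P(V_W)+\nu/2\qquad\forall W.$$

For a suitable $C_2$, this applies with $\nu=\epsilon/3$. Since $\hat{\mathbb P}(V_{\hat W})\le\hat{\mathbb P}(V_{W^*})$, we obtain $\mathbb P(V_{\hat W})\le4\mathbb P(V_{W^*})+3\nu/2\le\epsilon$. $\square$

**Remark 4.** Theorem 4 concerns the amount of data only. Problem (9) is nonconvex, and we do not give an efficient algorithm for it. The choice of $m$ requires a known bound $\rho$. No claim is made about the worst-case contraction factor of the resulting set.

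## VI. An example

The method of [1] starts from $\tilde R_0=X$ and iterates

$$\tilde R_{k+1}=\operatorname{conv}\Big(\tilde R_k\cup\Big\{\frac{\pm A_{\sigma_i}x_i}{\|\pm x_i\|_{\tilde R_k}}:1\le i\le N\Big\}\Big).\tag{10}$$

We take $X=[-1,1]^n$, as in the experiments of [1]. Let $n=2d$, write $x=(y,z)\in\mathbb R^d\times\mathbb R^d$, and consider the single mode $A(y,z)=(dz,0)$. Since $A^2=0$, Theorem 4 applies with any $\rho\in(0,1)$. Hence $O(n)$ observations suffice for (9) at fixed $\epsilon$ and $\beta$. The iteration (10) needs nearly exponentially many.

**Proposition 4.** For this system, suppose $1\le N\le\exp(n/(100\log n))$. Then $\mathbb P(V(\tilde R_k))\to1$ as $n\to\infty$, uniformly over all samples and all $k$, including the limit set.

*Proof:* Write $x_i=(y_i,z_i)$ and let $v_i:=z_i/\|z_i\|_\infty$, with $v_i:=0$ if $z_i=0$. Set

$$Y:=\operatorname{conv}\big(X\cup\{\pm(dv_i,0):1\le i\le N\}\big).$$

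If $\tilde R_k\subseteq Y$, then $\|\pm x_i\|_{\tilde R_k}\ge\|z_i\|_\infty$, because $\|z\|_\infty\le1$ on $Y$. The points added in (10) then lie in $Y$. By induction, $X\subseteq\tilde R_k\subseteq Y$ for all $k$, and the same holds in the limit.

Let $x=(y,z)$ have law $\gamma$, and put $s:=\sqrt{2d\log(nN)}$. By (1) and the law of large numbers, with probability $1-o(1)$,

$$\|x\|_\infty\le2\sqrt{\log n},\qquad \max_i|v_i^Tz|\le s,\qquad \|z\|_1\le d,\qquad \|z\|^2\ge d/2.$$

On this event, the functional $(y',z')\mapsto z^Ty'$ is at most $ds$ on $Y$ and at least $d^2/2$ at $Ax$. Hence, for large $n$,

$$\|Ax\|_{\tilde R_k}\ge\frac d{2s}=\sqrt{\frac n{16\log(nN)}}>2\sqrt{\log n}\ge\|x\|_{\tilde R_k}.\qquad\square$$

## VII. Conclusions

For a fixed violation level and a fixed bound $\rho\in(0,1)$ on the joint spectral radius, almost-invariance costs $M^{\rho^2/(1-\rho^2)+o(1)}$ facets in the worst case, beyond the $n+1$ needed for boundedness. The exponent is the same for one step and for an infinite horizon. The construction also yields an a priori bound on the violation probability, with a sample size linear in the dimension, which the convex hull iteration started from the cube does not achieve. An efficient algorithm attaining this bound, and the exact exponent in Remark 3, remain open.

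## Appendix

**Proof of Lemma 1:** Ehrhard's inequality [11] states that, for convex sets $B_1,B_2$ with Gaussian measures in $(0,1)$ and for $\eta\in[0,1]$,

$$Q^{-1}\big(\gamma(\eta B_1+(1-\eta)B_2)\big)\le\eta\,Q^{-1}(\gamma(B_1))+(1-\eta)\,Q^{-1}(\gamma(B_2)).$$

Let $K^s:=\{x\in K:u^Tx\ge s\}$. We may assume $u\ne0$ and $\gamma(K^{\lambda t})>0$. Write $\gamma(K)=2Q(a_0)$, where $0\le a_0\le a$ by (1). By symmetry and (4),

$$\gamma(K^0)=Q(a_0),\qquad\gamma(K^t)\le2Q(L)Q(a_0).$$

Let $b:=\sqrt{L^2+a_0^2}$, and let $\varphi$ be the standard normal density. A change of variables gives

$$Q(b)=\int_L^\infty\psi(s)\varphi(s)\,ds,\qquad\psi(s):=\frac{s\,e^{-a_0^2/2}}{\sqrt{s^2+a_0^2}}.$$

Since $\psi$ is nondecreasing, its $\varphi$-weighted average over $(L,\infty)$ is at least its average over $(0,\infty)$. This reads $Q(b)/Q(L)\ge2Q(a_0)$. Hence $\gamma(K^t)\le Q(b)$.

By convexity, $\lambda^{-1}K^{\lambda t}+(1-\lambda^{-1})K^0\subseteq K^t$. Ehrhard's inequality therefore yields

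$$Q^{-1}(\gamma(K^{\lambda t}))\ge c_0:=\lambda b-(\lambda-1)a_0>0.$$

Clearly $c_0\ge\lambda(L-a)$. Since $L^2=b^2-a_0^2$, we also have

$$c_0^2-(2\lambda-1)L^2=\big((\lambda-1)b-\lambda a_0\big)^2\ge0.$$

Thus $c_0\ge c(\lambda)$, and $2\gamma(K^{\lambda t})\le2Q(c(\lambda))\le e^{-c(\lambda)^2/2}$. $\square$

**Proof of Lemma 2:** Let $i(x)$ be the smallest index that maximizes $u_i^Tx-b_i$, and define $\Psi(x):=x+Du_{i(x)}$. This translation increases the maximizing term by $D$ and every other term by at most $D$. Hence $i(\Psi(x))=i(x)$. So $\Psi$ translates each cell $\{x:i(x)=i\}$ into itself, and it is injective and preserves Lebesgue measure.

The set $B':=\{x\in B_0:u_i^Tx\le R\ \forall i\}$ satisfies $\gamma(B')\ge\gamma(B_0)-mQ(R)$ and $\Psi(B')\subseteq B_D$. For $x\in B'$, the ratio of the Gaussian densities at $\Psi(x)$ and at $x$ is

$$e^{-Du_{i(x)}^Tx-D^2/2}\ge e^{-RD-D^2/2}.$$

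Integrating over $B'$ proves the claim. $\square$

**Proof of Lemma 3:** Norms of functions are taken in $L^2(\gamma)$.

*Choice of the matrices.* Let $\Pi f(x):=\mathbb E f(Ux)$, where $U$ is Haar distributed on the orthogonal group. This is the orthogonal projection onto the radial functions. Draw independent copies $U_1,\dots,U_M$ of $U$, and let

$$Gf(x):=\frac1M\sum_{\sigma\in\mathcal M}f(U_\sigma x).$$

The operators $f\mapsto f\circ U_\sigma-\Pi f=(f-\Pi f)\circ U_\sigma$ are independent, have mean zero and have norm at most one. They preserve the space $\mathcal P$ of polynomials of degree at most $n^2$, whose dimension $\Delta$ is at most $(n+1)^{n^2}$.

By the matrix Hoeffding inequality [20, Theorem 1.3], applied to self-adjoint dilations, the average of $M$ independent centered $\Delta\times\Delta$ matrices of norm at most one has norm at least $\xi$ with probability at most $2\Delta e^{-M\xi^2/8}$. We can therefore fix the $U_\sigma$ so that the norm of $G-\Pi$ on $\mathcal P$ is at most

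$$\xi:=\sqrt{8\log(4\Delta)/M}=M^{-1/2+o(1)}.$$

Let $H$ be the Ornstein–Uhlenbeck operator

$$Hf(x):=\int f\big(e^{-1/n}x+\sqrt{1-e^{-2/n}}\,z\big)\,d\gamma(z).$$

It is a contraction, fixes constants, commutes with $\Pi$, and multiplies Hermite polynomials of degree $k$ by $e^{-k/n}$. The component of $Hf$ orthogonal to $\mathcal P$ thus has norm at most $e^{-n}\|f\|$. Since $G-\Pi$ has norm at most one on $L^2(\gamma)$,

$$\|(G-\Pi)Hf\|\le(\xi+e^{-n})\|f\|\qquad\forall f\in L^2(\gamma).\tag{11}$$

*A test function.* Given pairs satisfying (7), define

$$B:=\bigcup_i\{x:u_i^Tx>b_i+1\},\qquad\Theta:=\{v\in\mathbb S_{n-1}:(\sqrt n/q)\,v\in B\},\qquad p:=\mu(\Theta).$$

The set $B$ is closed under multiplication by scalars greater than one. Hence $x\in q^2B$ and $\|x\|\le q\sqrt n$ imply $x/\|x\|\in\Theta$. By (7) and Gaussian concentration of the norm,

$$p\ge M^{-1+\nu}-e^{-(q-1)^2n/2}\ge\tfrac12M^{-1+\nu}$$

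for large $M$, since $n\ge\log^2M$.

Let $f$ equal $1/p$ on $\{x:\|x\|\ge\sqrt n/q,\ x/\|x\|\in\Theta\}$ and zero elsewhere. Then $f$ vanishes outside $B$, we have $\|f\|^2\le1/p$, and $\Pi f$ is the indicator of $\{\|x\|\ge\sqrt n/q\}$. From (11) and $\Pi Hf-1=H(\Pi f-1)$, we get

$$\|GHf-1\|\le\frac{\xi+e^{-n}}{\sqrt p}+\gamma(\{\|x\|<\sqrt n/q\})^{1/2}=o(1).\tag{12}$$

*Conclusion.* Suppose $u_i^Ty\le b_i$ for all $i$. As $b_i\ge0$, also $e^{-1/n}u_i^Ty\le b_i$. The point $e^{-1/n}y+\sqrt{1-e^{-2/n}}\,z$ can then lie in $B$ only if $u_i^Tz>\sqrt{n/2}$ for some $i$. By (1),

$$Hf(y)\le p^{-1}M^\theta e^{-n/4}<\tfrac12$$

for large $M$. Consequently, $GHf(x)<1/2$ whenever $u_i^TU_\sigma x\le b_i$ for all $i$ and $\sigma$. By Chebyshev's inequality and (12), the set of such $x$ has measure at most $4\|GHf-1\|^2=o(1)$. All these estimates depend only on $M,\theta,\nu$ and $q$. $\square$
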